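# Asymptotic Theory for the Canonical Correlations of Gaussian Block Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bivariate normal pair with correlation $\rho>0$ has canonical correlations $\rho,\rho^2,\rho^3,\dots$. We determine what replaces this sequence for the componentwise maxima of $m$ independent pairs. Under the Hüsler-Reiss scaling, the $j$th canonical correlation is $\rho^{\nu_j+O(1)}$, uniformly for $j=O(\ln m)$. Here $\nu_j$ is the $j$th degree at which the parabolic cylinder function vanishes at the normalizing constant of the maximum. Consequently the leading canonical correlations merge at the rate $(\ln m)^{-2/3}$, with gaps given by the zeros of the Airy function. We also prove that the maximal correlation decreases strictly with the block size. We find its asymptotic value uniformly over correlations bounded away from zero, which reveals a transition at $1-\rho\asymp(\ln m)^{-1/3}$. For fixed $\rho$ we find the asymptotic value of every canonical correlation. The proofs compare the conditional expectation operator of the maxima with a harmonic oscillator on a half-line.

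## 1 Introduction

The block maxima method summarizes $m$ pairs of observations by their two largest coordinates. Let $(X_i,Y_i)$ be independent standard bivariate normal pairs with correlation $\rho\in(0,1)$, and put $U=\max_{i\le m}X_i$ and $V=\max_{i\le m}Y_i$. How well can a function of one maximum be predicted from the other? How does the answer change with the block size?

Both questions concern the *canonical correlations* $r_1\ge r_2\ge\cdots$ of $(U,V)$. These are the singular values of $f\mapsto\mathbb E[f(V)\mid U]$ on square-integrable functions with mean zero. The first is the maximal correlation, and $r_1^2$ is the largest fraction of the variance of a function of $V$ that $U$ can explain. For $m=1$, Mehler's formula gives (Gebelein 1941; Lancaster 1957)
$$r_j=\rho^j,\qquad j\ge1,\tag{1}$$
with the Hermite polynomials as canonical functions. We develop the counterpart of (1) for large blocks.

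Write $\phi,\Phi$ for the standard normal density and distribution function, and $\phi_\rho,\Phi_\rho$ for their bivariate versions. Define $b=b_m$ by $b=m\phi(b)$, so that $b^2\sim2\ln m$, and set
$$\theta=\frac{1-\rho}{1+\rho},\qquad \lambda_m=b\sqrt\theta.$$
Suppose $\rho=\rho_m$ satisfies $(1-\rho)\ln m\to\lambda^2$, or equivalently $\lambda_m\to\lambda$. Then the law of $(b(U-b),b(V-b))$ tends to the distribution of Hüsler and Reiss (1989),
$$H_\lambda(x,y)=\exp\Big\{-e^{-x}\Phi\Big(\lambda+\frac{y-x}{2\lambda}\Big)-e^{-y}\Phi\Big(\lambda+\frac{x-y}{2\lambda}\Big)\Big\}.$$

Liao and Peng (2014) and Hashorva, Peng and Weng (2016) study the error in this limit for distribution functions. Flury, Hannig and Smith (2024) study its effect on the maximum likelihood estimator of $\lambda$. Apart from the contribution of $\lambda_m-\lambda$, the leading error in these works has order $b^{-2}$. Canonical correlations optimize over all functions of the maxima, and we find that their error has the larger order $b^{-4/3}$.

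Other related work concerns particular functions or exactly solvable laws. Koch (2022) computes correlations between powers of Hüsler-Reiss variables. Bücher and Staud (2024) find the maximal correlation of the Marshall-Olkin distribution, and Chang and Chen (2025) treat minima of overlapping samples. Closest in method, Chang and Chen (2024) express the maximal correlation of Lévy processes and stable vectors through an operator built from the Lévy measure. The analogous operator appears in Lemma 1, but its norm does not depend on $m$, so it does not detect the effects studied here. Tensorization shows that $r_1$ cannot increase when $m$ is replaced by a multiple of $m$. We know of no earlier asymptotic formula for the $r_j$.

Section 2 treats a fixed block size and proves monotonicity. Section 3 contains the asymptotic results. Section 4 applies them to the choice of the number of blocks. Some proofs are deferred to the appendix.

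## 2 Canonical Correlations Under a Fixed Block Size

Writing $X_i$ and $Y_i$ in terms of a common normal factor shows that $U$ and $V$ are conditionally i.i.d. The conditional expectation operator is therefore self-adjoint and positive semidefinite. It is compact, being a compression of the $m$-dimensional Mehler operator, and the $r_j$ are its eigenvalues.

Put $s=-m\ln\Phi(u)$ and $t=-m\ln\Phi(v)$. These maps send $(U,V)$ to a pair $(S,T)$ of standard exponential variables with
$$\mathbb P(S>s,T>t)=e^{-s-t+R(s,t)},\qquad R(s,t)=m\ln\frac{\Phi_\rho(u,v)}{\Phi(u)\Phi(v)}.$$
Subscripts on $R$ denote partial derivatives. Let $A$ be the operator on $L^2(0,\infty)$ with kernel $R_{st}$, and let $W$ be multiplication by $e^{-s/2}$. For $n\ge1$ define
$$(J_ng)(s_1,\dots,s_n)=\frac{(Wg)(\max_i s_i)}{\sqrt{n!}},\qquad\text{so that}\qquad \|J_ng\|^2=\int_0^\infty g(s)^2\,\frac{e^{-s}s^{n-1}}{(n-1)!}\,ds.\tag{2}$$

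Our first lemma uses the hazard-rate isometry of Efron and Johnstone (1990). Its kernel is a normalized form of the martingale covariance of Prentice and Cai (1992), and its series is a Poisson chaos expansion.

**Lemma 1.** *We have $R_{st}>0$, $0<R_s,R_t\le1$, $R\le(1-\theta)(s+t)/2$ and $\|A\|\le1$. The $r_j$ are the eigenvalues of the operator $K$ on $L^2(0,\infty)$ with kernel*
$$K(s,t)=e^{R-(s+t)/2}(R_{st}+R_sR_t)\le e^{-\theta(s+t)/2}(R_{st}+1).\tag{3}$$
*Moreover, as quadratic forms,*
$$K=\sum_{n\ge1}J_n^*A^{\otimes n}J_n.\tag{4}$$

*Proof.* For $u'<u$ and $v'<v$ we have $\phi_\rho(u,v)\phi_\rho(u',v')>\phi_\rho(u,v')\phi_\rho(u',v)$. Integration over $u',v'$ gives $\partial_u\partial_v\ln\Phi_\rho>0$, so $R_{st}>0$. With $p(u,v)=\Phi\big((v-\rho u)/\sqrt{1-\rho^2}\big)$,
$$R_s=1-\frac{\Phi(u)p(u,v)}{\Phi_\rho(u,v)}.\tag{5}$$
This is at most one and vanishes as $t\downarrow0$. Hence $0<R_s\le1$ and $\int R_{st}\,dt\le1$. Symmetry and the Schur test give $\|A\|\le1$.

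Nelson's (1973) hypercontractive inequality states that $\mathbb E f(X_1)g(Y_1)\le\|f\|_{1+\rho}\|g\|_{1+\rho}$, with norms taken under the standard normal law. Thus $\Phi_\rho(u,v)\le\{\Phi(u)\Phi(v)\}^{1/(1+\rho)}$. This is the bound on $R$. It implies the inequality in (3), so $K$ is bounded.

For $a>0$ let $f_a(s)=e^a1_{\{s>a\}}-1$ and $g_a(s)=e^{s/2}1_{\{s<a\}}$. Since $K(s,t)=e^{-(s+t)/2}\partial_s\partial_te^R$ and $R$ vanishes on the axes,
$$\mathbb E f_a(S)f_c(S)=e^{\min(a,c)}-1=\langle g_a,g_c\rangle,\qquad \mathbb E f_a(S)f_c(T)=e^{R(a,c)}-1=\langle g_a,Kg_c\rangle.$$
The $f_a$ span a dense subspace of the mean-zero functions, and the $g_a$ span a dense subspace of $L^2(0,\infty)$. So $f_a\mapsto g_a$ extends to a unitary map that carries the conditional expectation operator to $K$.

Finally, $\langle J_ng_a,A^{\otimes n}J_ng_c\rangle=R(a,c)^n/n!$, so (4) holds on the span of the $g_a$. Both sides are bounded because $\sum_n\|J_ng\|^2=\|g\|^2$. ∎

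The positivity of this kernel lets us compare any two block sizes.

**Theorem 1.** *For each $\rho\in(0,1)$, the maximal correlation $r_1$ is strictly decreasing in $m$.*

*Proof.* In this proof $R$ denotes the function above for block size one, and $D=(s+t)/2-R$, so that $D\ge\theta(s+t)/2$. After a dilation by $m$, the kernel for block size $m$ is
$$K_m=e^{-mD}(R_{st}+mR_sR_t).$$
We use this formula for all real $m\ge1$. Since $0<K_m\le mK_1$ pointwise, (1) shows that $K_m$ is Hilbert-Schmidt. Its norm $r(m)$ is therefore an eigenvalue with a nonnegative eigenfunction. The first two $m$-derivatives of the kernel are bounded by $C(R_{st}+e^{-\theta(s+t)/4})$, locally uniformly in $m$. Hence $K_m$ is differentiable in operator norm, and $r(m)$ is continuous.

Let $\mathcal C$ be the cone of $g\in L^2$ for which $e^{-ms/2}g(s)$ is nonnegative and nonincreasing. It is the closed convex cone generated by the functions $e^{ms/2}1_{\{s<a\}}$. For such a generator $g$,
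$$e^{-ms/2}K_mg(s)=e^{-(m-1)(s-R(s,a))}\cdot e^{R(s,a)-s}R_s(s,a).$$
The first factor is nonincreasing in $s$ because $R_s\le1$. By (5), the second equals $\{\Phi_\rho(u,v)-\Phi(u)p(u,v)\}/\Phi(v)$, where $\Phi(v)=e^{-a}$. Its $u$-derivative is $-\Phi(u)\partial_up/\Phi(v)>0$, so it also decreases in $s$. Thus $K_m\mathcal C\subset\mathcal C$.

The powers of $(1+K_m/r(m))/2$ converge strongly to the projection onto the top eigenspace. Applying them to $e^{-s}\in\mathcal C$, whose projection is nonzero, gives a unit top eigenfunction $g\in\mathcal C$.

Put $h=e^{-ms/2}g$. Since $\partial_mK_m=e^{-mD}R_sR_t-DK_m$, symmetry gives
$$\langle g,(\partial_mK_m)g\rangle=\iint h(s)h(t)e^{mR}R_sR_t\,ds\,dt-\iint h(s)h(t)(s-R)\,\partial_t(e^{mR}R_s)\,ds\,dt.$$
Now $s-R(s,t)\ge\int_t^\infty R_t(s,t')\,dt'$. By Tonelli's theorem, the second integral is at least
$$\iint h(s)R_t(s,t')\Big[\int_0^{t'}h(t)\,\partial_t(e^{mR}R_s)(s,t)\,dt\Big]ds\,dt'.$$
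Replacing $h(t)$ by $h(t')$ turns this expression into the first integral. The replacement strictly decreases it, because $h$ is nonincreasing and, as $g\in L^2$, not constant.

Therefore $\langle g,(\partial_mK_m)g\rangle<0$. For $m>1$ and $m'$ slightly smaller than $m$, we get $r(m')\ge\langle g,K_{m'}g\rangle>r(m)$. So the continuous function $r$ attains its maximum on any interval $[m_1,m_2]\subset[1,\infty)$ only at $m_1$. ∎

## 3 Canonical Correlations Under a Growing Block Size

Let $\mathcal H=-d^2/du^2+u^2/4-1/2$. On the whole line, its positive eigenvalues are the exponents $1,2,\dots$ in (1). Let $\nu_1(b)<\nu_2(b)<\cdots$ be its Dirichlet eigenvalues on $(b,\infty)$. Equivalently, these are the zeros of $\nu\mapsto D_\nu(b)$, where $D_\nu$ is the parabolic cylinder function. Our main result is the following.

**Theorem 2.** *Assume that $\lambda_m\to\lambda\in(0,\infty)$. For every $L>0$ there is a constant $C$ such that, for all large $m$,*
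$$\rho^{\nu_j(b)+C}\le r_j\le\rho^{\nu_j(b)-C},\qquad 1\le j\le Lb^2.\tag{6}$$
*Consequently, if $-a_j$ is the $j$th zero of the Airy function, then for each fixed $j$,*
$$-\ln r_j=\frac{\lambda_m^2}{2}\Big\{1+a_j\Big(\frac2b\Big)^{4/3}\Big\}+O(b^{-2}),\tag{7}$$
*and for each $z>1$,*
$$\#\{j:r_j>e^{-\lambda^2z^2/2}\}\sim\frac{\ln m}{2\pi}\Big(z^2\arccos\frac1z-\sqrt{z^2-1}\Big).\tag{8}$$

**Remark 1.** Since $1-\rho\asymp b^{-2}$, (6) determines each $r_j$ in the stated range with relative error $O(1/\ln m)$. For $\rho=(b^2-\lambda^2)/(b^2+\lambda^2)$ we have $\lambda_m=\lambda$. Each $r_j$ then approaches the same limit $e^{-\lambda^2/2}$ from below, at the exact rate $(\ln m)^{-2/3}$.

Two further theorems cover weaker correlation. For $\gamma\ge0$, let $\Theta(\gamma)$ be the norm on $L^2(0,\infty)$ of the operator with kernel $e^{-\gamma(x+y)}\phi(x-y)$.

**Theorem 3.** *Fix $\rho_0\in(0,1)$. As $m\to\infty$, uniformly in $\rho\in[\rho_0,1)$,*
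$$r_1\sim\Gamma(2+\theta)\,\Theta(\theta^{3/2}b)\,e^{-\lambda_m^2/2}.$$
*Along a sequence in this range, $r_1\sim e^{-\lambda_m^2/2}$ if and only if $(1-\rho)^3\ln m\to0$.*

**Theorem 4.** *Fix $\rho\in(0,1)$. Let $\Lambda_j=\det\big(\Gamma^{(i+l)}(\theta)\big)_{i,l=0}^{j}$, with $\Lambda_{-1}=1$. For each fixed $j\ge0$, as $m\to\infty$,*
$$r_{j+1}\sim\frac{\phi(\lambda_m)}{(1+\rho)\lambda_m}\cdot\frac1{j!}\Big(\frac{\rho}{(1-\rho^2)b^2}\Big)^j\,\frac{\Lambda_j}{\Lambda_{j-1}}.$$

We prove Theorem 2 after three lemmas. Theorems 3 and 4 are proved in the appendix.

We move between the variables $s$, $u$ and $x=b(u-b)$, and likewise between $t$, $v$ and $y$. Every change of variable is implemented unitarily, and operators keep their names. Functions also denote the corresponding multiplication operators. Since $|ds/dx|=e^{-x-x^2/(2b^2)}/\Phi(u)$,
$$\max\{s,|ds/dx|\}\le2e^{-x}\ \text{ for }u\ge0,\qquad s\sim e^{-x}\ \text{ uniformly for }|x|\le\sqrt b.\tag{9}$$
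Let $P$ be the indicator of $\{s<b^3\}$. For large $m$, this set lies in $\{x>-4\ln b\}$.

By Mehler's formula, the operator $M=\rho^{\mathcal H}$ on $L^2(\mathbb R,du)$ has kernel $\phi_\rho(u,v)/\sqrt{\phi(u)\phi(v)}$. In the variable $x$ this becomes
$$M(x,y)=(1+\theta)\exp\Big\{-\frac{\lambda_m^2}{2}\Big(1+\frac{x+y}{2b^2}\Big)^2\Big\}\frac1{2\lambda_m}\phi\Big(\frac{x-y}{2\lambda_m}\Big).\tag{10}$$
Define
$$w=Pe^{-s/2},\qquad G=wMw,\qquad\kappa=\|PMP\|,\qquad\epsilon=\frac{b^6}{m}+\frac{e^{-\theta b^3/2}}{\theta}.$$
Then $\kappa\le1$, and (10) gives
$$\kappa\le(1+\theta)\exp\{-\tfrac12\lambda_m^2(1-4b^{-2}\ln b)^2\}.\tag{11}$$

**Lemma 2.** *There is an absolute constant $C$ such that, for all large $m$ and all $\rho\in(0,1)$, as quadratic forms,*
$$G-C\epsilon\le K\le G+\kappa^2(1-e^{-s})P+C\epsilon.$$

*Proof.* By (3), $\|K-PKP\|\le2(1+1/\theta)e^{-\theta b^3/2}$. In the variable $u$,
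$$A(u,v)=\sqrt{\Phi(u)\Phi(v)}\left[\frac{M(u,v)}{\Phi_\rho(u,v)}-\frac{\sqrt{\phi(u)\phi(v)}\,p(u,v)p(v,u)}{\Phi_\rho(u,v)^2}\right].$$
On the support of $P$ we have $1-\Phi(u)\le b^3/m$ and $1-\Phi_\rho(u,v)\le2b^3/m$. Also $\int P\phi\,du\le b^3/m$, and $M$ has a positive kernel and norm one. Therefore
$$\|P(A-M)P\|\le Cb^3/m,\qquad A(u,v)\le2M(u,v)\ \text{ for }s,t<b^3.\tag{12}$$

Let $g=Pg$. Then $J_ng$ is supported in $(0,b^3)^n$, so $A$ may be replaced by $PAP$ in (4). Replacing $PAP$ by $PMP$ changes the $n$th tensor power by at most $Cnb^3/m$ in norm. By (2), $\sum_nn\|J_ng\|^2\le(1+b^3)\|g\|^2$, so the total change is $O(b^6/m)\|g\|^2$.

After this replacement, the first term is $\langle g,Gg\rangle$. The other terms are nonnegative, and their sum is at most $\kappa^2\sum_{n\ge2}\|J_ng\|^2=\kappa^2\int(1-e^{-s})g^2\,ds$. ∎

For the rest of this section, $\lambda_m\to\lambda\in(0,\infty)$ and $m$ is large. Constants may depend on $\lambda$ and $L$, but not on $m$ or $j$. Put $\kappa_\infty=e^{-\lambda^2/2}$. Then $\limsup\kappa\le\kappa_\infty<1$ and $\epsilon=o(b^{-2})$.

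Lemma 2 will control the top of the spectrum. Further down, we need to know that $K$ differs from a truncation of $M$ mainly near $x=0$. Let $\Pi$ be the indicator of $\{x>0\}$.

**Lemma 3.** *We have $\|K-\Pi M\Pi-\Delta\|=O(\epsilon)$ for a symmetric kernel $\Delta$ satisfying $|\Delta(x,y)|\le Ce^{-(|x|+|y|)/2}$.*

*Proof.* Take $\Delta=(G-\Pi M\Pi)+P(K-WAW)P$. The norm estimate follows from (12) and the bound on $\|K-PKP\|$.

By (9), $|w-\Pi|\le Ce^{-|x|}$. The first part of $\Delta$ is thus bounded in absolute value by $C(e^{-|x|}+e^{-|y|})\phi((x-y)/(2\lambda_m))$, which has the required form.

For the second part, let $s,t<b^3$. By (11) and (12), there is a constant $\kappa'<1$ with
$$R(s,t)=\langle1_{(0,s)},A1_{(0,t)}\rangle\le\kappa'\sqrt{st}.$$
The kernel of the second part is
$$e^{-(s+t)/2}\Big[(e^R-1)A(x,y)+e^RR_sR_t\Big|\frac{ds}{dx}\frac{dt}{dy}\Big|^{1/2}\Big].$$
Using $e^R-1\le Re^R$, $A(x,y)\le C$ and (9), we bound it by $Ce^{-(1-\kappa')(s+t)/2}e^{-(x+y)/2}$. This suffices, since $s\ge e^{|x|}/2$ when $x<0$ and $s<b^3$. ∎

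In the variable $x$, we have $\mathcal H=b^2\mathcal L+b^2/4-1/2$, where
$$\mathcal L=-\frac{d^2}{dx^2}+Q(x),\qquad Q(x)=\frac{x}{2b^2}+\frac{x^2}{4b^4}\ge-\frac14.$$
Put $\tau=-b^2\ln\rho=2\lambda_m^2+O(b^{-4})$ and $\kappa_0=\rho^{b^2/4-1/2}$, so that $\kappa_0\to\kappa_\infty$. Let $E_j[d,q]$ be the $j$th Dirichlet eigenvalue of $\mathcal L+q$ on $(d,\infty)$, and let $E_j=E_j[0,0]$. Then
$$M=\kappa_0e^{-\tau\mathcal L},\qquad\rho^{\nu_j(b)}=\kappa_0e^{-\tau E_j}.$$
Dropping the quadratic part of $Q$ gives a lower bound on $E_j$, and testing on $(0,b^2)$ gives an upper bound:
$$a_j(2b^2)^{-2/3}\le E_j\le\pi^2j^2b^{-4}+\tfrac34.\tag{13}$$
The next lemma, proved in the appendix, shows that changes near the boundary have little effect on $E_j$.

**Lemma 4.** *Fix $d\in\mathbb R$, constants $C_0,c>0$ and an integer $n\ge1$. Uniformly for $1\le j\le Lb^2$:*

*(i) $E_j[d,0]=E_j+O(b^{-2})$;*

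*(ii) $E_j[0,C_0e^{-x}]\le E_j+O(b^{-2})$;*

*(iii) $E_j[0,-\frac18e^{-x/2}]\ge E_j-O(b^{-2})$;*

*(iv) $E_j\le c$ if $j\le n$, and $E_j\le\max\{c,E_{j-n}+O(b^{-2})\}$ if $j>n$.*

We also use an elementary duality. Suppose that $B$ is a bounded, positive, injective operator and $q$ is a positive function. With $\psi=Bf$,
$$\langle f,Bf\rangle\ge\langle f,qf\rangle\quad\Longrightarrow\quad\langle\psi,B^{-1}\psi\rangle\le\langle\psi,q^{-1}\psi\rangle.\tag{14}$$
Indeed, $\langle f,\psi\rangle^2\le\langle f,qf\rangle\langle\psi,q^{-1}\psi\rangle\le\langle f,\psi\rangle\langle\psi,q^{-1}\psi\rangle$.

*Proof of Theorem 2.*

*Step 1: the lower bound.* Take a unit vector $\psi\in C_c^\infty(0,\infty)$ in the variable $x$, and put $g=e^{s/2}\psi$. Jensen's inequality and (9) give
$$\langle g,Gg\rangle=\langle\psi,M\psi\rangle\ge\kappa_0e^{-\tau\langle\psi,\mathcal L\psi\rangle},\qquad\|g\|^2\le\exp\Big\{C\int e^{-x}\psi^2\Big\}.$$
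By Lemma 2 and the min-max principle, $r_j\ge\kappa_0\exp\{-\tau E_j[0,C_0e^{-x}]\}-C\epsilon$ for some $C_0$. Lemma 4(ii) and (13) give the lower bound in (6). In particular, $r_j$ is bounded away from zero for $j\le Lb^2$.

For the upper bound, define $r$ and $E$ by
$$r=r_j-b^{-2}=\kappa_0e^{-\tau E}.$$
Then $r$ is bounded away from zero and $E$ is bounded above. It suffices to prove that
$$E_j\le E+O(b^{-2}).\tag{15}$$
Let $\mathcal V$ be the span of the first $j$ eigenfunctions of $K$. Put $\delta=(\kappa_\infty-\kappa_\infty^2)/2$. Choose $\beta>0$ with $18\lambda^2\beta^2<\delta$, and then $c\in(0,\beta^2/2)$ with $\kappa_\infty e^{-2\lambda^2c}>\kappa_\infty^2+\delta$.

*Step 2: the case $E\le c$.* Here $r\ge\kappa^2+\delta$, so
$$r-\kappa^2(1-e^{-s})=e^{-s}\{r+(r-\kappa^2)(e^s-1)\}\ge re^{-s}(1+\delta s).$$
By Lemma 2, the map $g\mapsto f=wg$ is injective on $\mathcal V$, and $\langle f,Mf\rangle\ge r\langle f,(1+\delta s)f\rangle$ on its image.

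Put $\psi=Mf$ and normalize so that $\|\psi\|=1$. Then $\|f\|\le1/r$. Jensen's inequality and (14) give
$$e^{\tau\langle\psi,\mathcal L\psi\rangle}\le e^{\tau E}\int\frac{\psi^2}{1+\delta s}\,dx.$$
For $x\le0$ we have $s\ge1/2$, so the last integral is at most $1-\frac\delta3\int_{-\infty}^0\psi^2$. Taking logarithms,
$$\langle\psi,\mathcal L\psi\rangle+3\beta^2\int_{-\infty}^0\psi^2\le E.$$

On $[-b,0]$ we have $Q\ge-\beta^2$. Since $f$ is supported in $\{x>-4\ln b\}$, (10) and Young's inequality give $\int_{-\infty}^{-b}\psi^2\le b^{-2}$. Recall that $Q\ge-1/4$, and put $E'=\max(E,0)+b^{-2}\le\beta^2$. We conclude that
$$\int_0^\infty\{\psi'^2+(Q-E')\psi^2\}+\int_{-\infty}^0(\psi'^2+\beta^2\psi^2)\le0\tag{16}$$
on a $j$-dimensional space of functions $\psi$. The second integral is at least $2\beta\int_{-\infty}^0\psi\psi'=\beta\psi(0)^2$.

Let $\tilde\psi$ equal $\psi$ on $[0,\infty)$ and $\psi(0)(1+\beta x)$ on $[-1/\beta,0]$. On the latter interval $Q-E'\le0$, and $\tilde\psi'^2$ has integral $\beta\psi(0)^2$. Thus the quadratic form of $\mathcal L-E'$ is nonpositive at $\tilde\psi$. The map $\psi\mapsto\tilde\psi$ is injective by (16), so $E_j[-1/\beta,0]\le E'$.

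Lemma 4(i) now gives $E_j\le\max(E,0)+O(b^{-2})$. The lower bound in (13) forces $E>0$, and (15) follows.

*Step 3: the case $E>c$.* Put $\zeta(x)=e^{-|x|/2}$, and fix a constant $\eta>0$ with $\eta\le\min(r/2,r\tau/16)$. By Lemma 3, $\zeta^{-1/2}\Delta\zeta^{-1/2}$ has bounded Hilbert-Schmidt norm. Hence $\Delta\le\eta\zeta$ on a subspace of bounded codimension.

Fix an integer $N$ so large that $Z=1+\tau(\mathcal L-E)/N\ge1/2$. By the spectral theorem,
$$M=re^{-\tau(\mathcal L-E)}\le rZ^{-N}.$$
Imposing a Dirichlet condition at $0$ changes $Z^{-1}$ by an operator of rank one. It therefore changes $Z^{-N}$ by an operator of rank at most $N$. It also decouples the two half-lines. Write $Z_+$ for the resulting operator on $(0,\infty)$.

It follows that there is an integer $n\ge1$, independent of $m$ and $j$, such that
$$r\|g\|^2\le\langle g,(\Pi M\Pi+\Delta)g\rangle\le r\langle\Pi g,Z_+^{-N}\Pi g\rangle+\eta\langle g,\zeta g\rangle$$
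on a subspace of $\mathcal V$ of dimension at least $j-n$. If $j\le n$, Lemma 4(iv) already gives (15), so assume $j>n$.

Since $\eta<r$, the map $g\mapsto f=\Pi g$ is injective on this subspace, and
$$\langle f,Z_+^{-N}f\rangle\ge\langle f,(1-\eta\zeta/r)f\rangle.$$
By (14), $\psi=Z_+^{-N}f$ satisfies $\langle\psi,Z_+^N\psi\rangle\le\langle\psi,(1+2\eta\zeta/r)\psi\rangle$. Bernoulli's inequality gives $Z_+^N\ge1+N(Z_+-1)$, and so
$$\langle\psi,(\mathcal L-\tfrac18e^{-x/2})\psi\rangle\le E\|\psi\|^2.$$
These functions vanish at $0$, so $E_{j-n}[0,-\frac18e^{-x/2}]\le E$. Parts (iii) and (iv) of Lemma 4 give (15). This proves (6).

*Step 4: the consequences.* By (6), $-\ln r_j=\frac12\lambda_m^2(1+4E_j)+O(b^{-2})$.

Fix $j$. On the span of the first $j$ Dirichlet eigenfunctions of $-d^2/dx^2+x/(2b^2)$, scaling gives $\int x^2\psi^2=O(b^{4/3})\|\psi\|^2$. Together with (13), this yields $E_j=a_j(2b^2)^{-2/3}+O(b^{-8/3})$, and hence (7).

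In the variable $\xi=1+x/b^2$, the operator $1+4\mathcal L$ is $-4b^{-4}d^2/d\xi^2+\xi^2$ on $(1,\infty)$. By Dirichlet-Neumann bracketing (Reed and Simon 1978, Section XIII.15), the number of its eigenvalues below $z^2$ is asymptotic to
$$\frac{b^2}{2\pi}\int_1^z\sqrt{z^2-\xi^2}\,d\xi=\frac{b^2}{4\pi}\Big(z^2\arccos\frac1z-\sqrt{z^2-1}\Big).$$
The coefficient of $b^2$ is continuous in $z$. Applying (6) with $L$ large enough gives (8). ∎

## 4 Implications for the Number of Blocks

Suppose that $k$ blocks are observed, with $k\to\infty$ and $\lambda_m\to\lambda\in(0,\infty)$. Flury, Hannig and Smith (2024, Theorem 2) assume that $\sqrt k/b^2$ and $\sqrt k(\lambda-\lambda_m)$ have finite limits. They obtain a sequence of likelihood maximizers $\hat\lambda$ for which $\sqrt k(\hat\lambda-\lambda)$ is asymptotically normal. In particular, $\hat\lambda-\lambda_m=O_P(k^{-1/2})$.

For any estimator with this last property, (7) gives
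$$e^{-\hat\lambda^2/2}-r_1=\frac{\lambda^2}{2}e^{-\lambda^2/2}a_1\Big(\frac2b\Big)^{4/3}(1+o(1))+O_P(k^{-1/2}).$$
The limiting formula therefore estimates the maximal correlation of the observed maxima at rate $\sqrt k$ if and only if $k=O(b^{8/3})$. The choice $k=b^4$, which is admissible for $\lambda$, produces a bias of order $b^{2/3}$ standard errors. The corrected estimator
$$\hat r_j=\exp\Big[-\frac{\hat\lambda^2}{2}\Big\{1+a_j\Big(\frac2b\Big)^{4/3}\Big\}\Big]$$
satisfies $\hat r_j-r_j=O_P(k^{-1/2}+b^{-2})$ for each fixed $j$. It restores the range $k=O(b^4)$.

The correction decays slowly. The first simulation of Flury, Hannig and Smith uses $m=1{,}044$. There $b\approx3.13$ and, since $a_1\approx2.338$, the term $a_1(2/b)^{4/3}$ is about $1.29$. It falls to $0.1$ only near $m=10^{100}$. These figures describe the Airy term alone, since we have not evaluated the constant in the remainder of (7).

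## References

Barthelmé, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42, 17–57.

Bücher, A. and Staud, T. (2024). On the maximal correlation coefficient for the bivariate Marshall Olkin distribution. arXiv:2409.08661.

Chang, Y. and Chen, Q. (2024). On the maximal correlation of some stochastic processes. arXiv:2411.17109.

Chang, Y. and Chen, Q. (2025). The maximal correlation coefficient associated with the minimum. arXiv:2512.15135.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* 18, 38–62.

Flury, H., Hannig, J. and Smith, R. (2024). Asymptotic theory for estimation of the Hüsler-Reiss distribution via block maxima method. arXiv:2405.15649.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21, 364–379.

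Hashorva, E., Peng, Z. and Weng, Z. (2016). Higher-order expansions of distributions of maxima in a Hüsler-Reiss model. *Methodol. Comput. Appl. Probab.* 18, 181–196.

Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* 7, 283–286.

Koch, E. (2022). Correlation of powers of Hüsler-Reiss vectors and Brown-Resnick fields, and application to insured wind losses. arXiv:2203.00455.

Lancaster, H. O. (1957). Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika* 44, 289–292.

Liao, X. and Peng, Z. (2014). Convergence rate of maxima of bivariate Gaussian arrays to the Hüsler-Reiss distribution. *Stat. Interface* 7, 351–362.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12, 211–227.

Prentice, R. L. and Cai, J. (1992). Covariance and survivor function estimation using censored multivariate failure time data. *Biometrika* 79, 495–512.

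Reed, M. and Simon, B. (1978). *Methods of Modern Mathematical Physics IV: Analysis of Operators*. Academic Press.

## A Technical Proofs

*Proof of Lemma 4.* If $y\ge0$ and $|x-y|$ is bounded, then
$$|Q(x)-Q(y)|\le Cb^{-2}(1+Q(y)).\tag{17}$$
Translation, the min-max principle and (13) give (i).

For (ii) and (iii) we use a Liouville transformation. Let $\omega\ge1/2$ be smooth on $[0,\infty)$, with $|\omega(x)-1|\le Ce^{-x/2}$. For $\psi\in C_c^\infty(0,\infty)$, put
$$y=\int_0^x\omega^{-2},\qquad\psi(x)=\omega(x)\chi(y).$$
The map $\psi\mapsto\chi$ is a linear bijection of $C_c^\infty(0,\infty)$, and $\int\psi^2dx=\int\omega^4\chi^2dy$. Integration by parts gives
$$\int\Big\{\psi'^2+\Big(Q+\frac{\omega''}{\omega}\Big)\psi^2\Big\}dx=\int\{\chi'^2+\omega^4Q(x)\chi^2\}\,dy.$$
Here $|x-y|$ is bounded and $(\omega^4-1)Q(x)=O(b^{-2})$. By (17), the right side equals
$$(1+O(b^{-2}))\langle\chi,\mathcal L\chi\rangle+O(b^{-2})\|\chi\|^2.$$

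For (ii), take $\omega=\exp(C_0e^{-x})$. Then $\omega''/\omega\ge C_0e^{-x}$ and $\|\psi\|\ge\|\chi\|$. For (iii), take $\omega=1-\frac12e^{-x/2}$. Then $\omega''/\omega\le-\frac18e^{-x/2}$ and $\|\chi\|/4\le\|\psi\|\le\|\chi\|$. In each case, comparing Rayleigh quotients and using (13) proves the claim.

For (iv), let $d=2\pi n/\sqrt c$. The first $n$ Dirichlet eigenvalues of $\mathcal L$ on $(0,d)$ are at most $c/4+Q(d)\le c$. This settles $j\le n$. For $j>n$, adjoining the first $j-n$ eigenfunctions on $(d,\infty)$ gives $E_j\le\max\{c,E_{j-n}[d,0]\}$. Now apply (i). ∎

*Proof of Theorem 3.* The function $\Theta$ is positive and nonincreasing, and $\Theta(0+)=\Theta(0)=1$ by monotone convergence. For $\gamma>0$, its kernel depends continuously on $\gamma$ in Hilbert-Schmidt norm, so $\Theta$ is continuous. The norm is then attained at a unit vector $g$, which gives $\Theta(\gamma)\le\|e^{-\gamma x}g\|^2<1$. By dilation, $\Theta(\gamma)$ is also the norm on $L^2(0,\infty)$ of the kernel
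$$e^{-(\xi+\xi')/2}\,\frac1{2\gamma}\phi\Big(\frac{\xi-\xi'}{2\gamma}\Big).$$
After multiplication by $2\sqrt{2\pi}\,\gamma$, this kernel converges to $e^{-(\xi+\xi')/2}$ in Hilbert-Schmidt norm as $\gamma\to\infty$. Hence $\Theta(\gamma)\sim1/(2\sqrt{2\pi}\,\gamma)$.

Now put $\gamma=\theta^{3/2}b=\theta\lambda_m$. It suffices to consider sequences along which $\lambda_m\to\lambda\in[0,\infty]$, $\gamma\to\gamma_0\in[0,\infty]$ and $\theta\to\theta_0\in[0,1)$.

If $\lambda<\infty$, then $\theta_0=\gamma_0=0$, and the claim is that $r_1\to e^{-\lambda^2/2}$. For $\lambda>0$ this follows from (7). For $\lambda=0$, the Hermite expansion of $f(U)$ in $X_1,\dots,X_m$ shows that $\operatorname{Cov}(f(U),f(V))$ is nondecreasing in $\rho$. The same is then true of $r_1$, and comparison with arbitrarily small positive $\lambda$ gives $r_1\to1$.

Let $\lambda=\infty$. Since $e^{-\lambda_m^2/2}\ge m^{-\theta}$ for large $m$ and $\theta_0<1$, Lemma 2 and (11) give
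$$\|K-G\|\le\kappa^2+C\epsilon=o(e^{-\lambda_m^2/2}/\lambda_m).\tag{18}$$
This error is negligible, because $\lambda_m\Theta(\gamma)\ge\lambda_m\Theta(\lambda_m)$ is bounded away from zero.

In the variable $\xi=\theta x$, (10) gives $G=(1+\theta)e^{-\lambda_m^2/2}\tilde G$, where
$$\tilde G(\xi,\xi')=h(\xi)h(\xi')\,e^{-(\xi+\xi')^2/(8\lambda_m^2)}\,\frac1{2\gamma}\phi\Big(\frac{\xi-\xi'}{2\gamma}\Big),\qquad h=we^{-\xi/2}.$$
By (9), $h^2\le C\exp(-\xi-e^{-\xi}/2)$, and $h\to h_0$ almost everywhere and in $L^2$. The limit is given by $h_0^2=\exp(-\xi-e^{-\xi/\theta_0})$ if $\theta_0>0$, and by $h_0^2=e^{-\xi}1_{\{\xi>0\}}$ if $\theta_0=0$. In both cases $\|h_0\|^2=\Gamma(1+\theta_0)$. There are three possibilities.

- If $\gamma_0=\infty$, then $2\sqrt{2\pi}\,\gamma\tilde G\to h_0\otimes h_0$ in Hilbert-Schmidt norm. So $\|\tilde G\|\sim\Gamma(1+\theta_0)\Theta(\gamma)$.
- If $0<\gamma_0<\infty$, then $\theta_0=0$, and Hilbert-Schmidt convergence gives $\|\tilde G\|\to\Theta(\gamma_0)$.
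- If $\gamma_0=0$, then $\theta=o(b^{-2/3})$, so $\|\tilde G\|\le\sup h^2\le e^{4\theta\ln b}\to1$. Testing on the indicator of $[a,2a]$ gives $\liminf\|\tilde G\|\ge e^{-2a}$ for every $a>0$. So $\|\tilde G\|\to1$.

Since $(1+\theta)\Gamma(1+\theta)=\Gamma(2+\theta)$, the formula follows. The factor $\Gamma(2+\theta)\Theta(\gamma)$ tends to one only in the third possibility or when $\lambda<\infty$, that is, exactly when $\gamma\to0$. This proves the last assertion. ∎

*Proof of Theorem 4.* The argument is a weighted version of the flat limit of a smooth kernel; compare Barthelmé and Usevich (2021). Put
$$c_m=\frac{\phi(\lambda_m)}{(1+\rho)\lambda_m}=m^{-\theta+o(1)},\qquad\alpha=\frac{\rho}{(1-\rho^2)b^2}.$$
By Lemma 2 and (11), $\|K-G\|\le m^{-\min(2\theta,1)+o(1)}$, which is $o(c_m\alpha^j)$ for every $j$. It therefore suffices to study the eigenvalues $\mu_0\ge\mu_1\ge\cdots$ of $G/c_m$.

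Expanding the factor $e^{\alpha xy}$ in (10) gives
$$\frac G{c_m}=\sum_{n\ge0}\frac{\alpha^n}{n!}f_n\otimes f_n,\qquad f_n(x)=x^nw(x)\exp\Big\{-\frac{\theta x}2-\frac{(\theta+\theta^{-1})x^2}{8b^2}\Big\}.$$
By (9) and dominated convergence,
$$\langle f_i,f_l\rangle\to\int x^{i+l}e^{-\theta x-e^{-x}}dx=(-1)^{i+l}\Gamma^{(i+l)}(\theta).$$
The Gram determinant of $f_0,\dots,f_j$ thus tends to $\Lambda_j>0$. For each fixed $N$, the first $N$ terms of the series have rank at most $N$, so
$$\sum_{n\ge N}\mu_n\le\sum_{n\ge N}\frac{\alpha^n}{n!}\|f_n\|^2\le\frac{\alpha^N}{N!}\int x^{2N}w^2e^{-\theta x}dx=O(\alpha^N).\tag{19}$$

The Cauchy-Binet formula for the trace of the $(j+1)$st exterior power reads
$$\sum_{n_0<\dots<n_j}\mu_{n_0}\cdots\mu_{n_j}=\sum_{n_0<\dots<n_j}\det\big(\langle f_{n_i},f_{n_l}\rangle\big)_{i,l=0}^j\prod_{i=0}^j\frac{\alpha^{n_i}}{n_i!}.$$
Every index set other than $(0,\dots,j)$ has $n_i\ge i$ for all $i$ and $n_j\ge j+1$. By (19) and Hadamard's inequality, these sets contribute $O(\alpha^{j(j+1)/2+1})$ to each side. Hence
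$$\mu_0\cdots\mu_j\sim\Lambda_j\prod_{n=0}^j\frac{\alpha^n}{n!}.$$
Dividing by the same relation for $j-1$ gives $\mu_j\sim\alpha^j\Lambda_j/(j!\,\Lambda_{j-1})$. ∎
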